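# RANDOM CONVEX PROGRAMS WITH $L_1$-REGULARIZATION: GENERALIZATION ALONG THE SOLUTION PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$-regularized random convex algorithm of Campi and Carè selects a $q$-dimensional subspace of $\mathbb R^d$ along a solution path and then optimizes over it with the same scenarios. Its known guarantee pays for every subspace that could be selected, which for the lasso costs order $q\ln(d/q)/\epsilon$ scenarios at risk level $\epsilon$. We show that, if the distribution of the loss has no atoms, only the subspaces *visited by the path* have to be paid for. When the constraining parameter ranges over $K$ values, $(k+\Lambda+\sqrt{2k\Lambda})/\epsilon$ scenarios give confidence $1-\beta$, where $k=2q+1$ and $\Lambda=\ln(K/\beta)$, whatever the dimension and the regularization matrix. For a continuous parameter, under the path regularity assumed by Campi and Carè, the formula holds with $k=2q+2$ and with $K\ge1$ a bound on the expected number of subspaces visited with $\lfloor k/\epsilon\rfloor$ scenarios. We also obtain explicit sample sizes for the continuous lasso path in two models: Lipschitz, strongly convex losses with additive noise of bounded density on a bounded domain, and minimax regression with bounded data whose density has bounded variation. Lower bounds show that the terms $2q$ and $\ln K$, and the exclusion of atoms, cannot be dispensed with.

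**Key words.** random programs, $L_1$-regularization, sparsity, scenario optimization, solution path, sample complexity

**AMS subject classifications.** 90C15, 90C25, 90C31

## 1. Introduction.

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent samples, or *scenarios*, of a random variable $\delta$ with distribution $\mathbb P$, and let $L(x,\delta)$ be the loss of a decision $x\in\mathcal X\subseteq\mathbb R^d$. We always work under the following condition.

ASSUMPTION 1. *The set $\mathcal X$ is closed and convex. For each $\delta$, the function $L(\cdot,\delta)$ is real-valued, convex, and continuous on $\mathcal X$.*

For a convex set $D\subseteq\mathcal X$, the *program over $D$* is

$$\min_{x\in D}\ \max_{i=1,\dots,N}L(x,\delta^{(i)}).\tag{1.1}$$

If it has solution $x_N^*$ and value $L_N^*$, its *risk* is

$$V=\mathbb P\{\delta: L(x_N^*,\delta)>L_N^*\}.$$

One wants $V\le\epsilon$ with confidence $1-\beta$, for given $\epsilon,\beta\in(0,1)$. For $D=\mathcal X$, order $(d+\ln(1/\beta))/\epsilon$ scenarios suffice [5].

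**The price of selecting a subspace.** To reduce this number, Campi and Carè [4] proposed the algorithm $L_1$–RCA. It imposes a constraint $\|Ax-b\|_1\le r$, where $A$ has $p$ rows, and varies $r$ to identify a $q$-dimensional affine subspace. It then solves (1.1) on that subspace. Their main result [4, Theorem 3.2] gives the sufficient condition

$$N\ge\frac2\epsilon\left[\ln\frac1\beta+q+(p-d+q)\ln\frac{pe}{p-d+q}\right],\tag{1.2}$$

which is an explicit form of

$$\binom p{d-q}\sum_{i=0}^q\binom Ni\epsilon^i(1-\epsilon)^{N-i}\le\beta.\tag{1.3}$$

The first factor in (1.3) counts all candidate subspaces. It contributes order $q\ln(d/q)/\epsilon$ scenarios when $p=d$. When $p=2d$ it contributes order $d/\epsilon$, and the advantage of regularization disappears [4, Remark 3.6].

This count ignores the fact that the subspace is selected by a convex program. We use that fact to obtain the following results for the same algorithm.

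* Suppose that the loss has no atoms. Then $\binom p{d-q}$ can be replaced by the expected number $K$ of subspaces visited by the path, at the price of replacing $q$ by about $2q$ (Theorem 3.1). For continuous $r$ we use the path regularity assumed in [4]. If $r$ is discretized, as it is in the implementation of [4], then $K$ is at most the number of grid points, and the sample size depends on neither $d$ nor $p$.
* For the lasso with continuous $r$, we give explicit sample sizes in two models (Theorem 4.1). In minimax regression with uniform regressors and noise and bounded $L_1$-norm of the true coefficients, the setting of [4, section 4.2], order $(q+\ln(d/(\epsilon\beta)))/\epsilon$ scenarios suffice. Thus the product of $q$ and $\ln d$ becomes a sum.
* The terms $2q$ and $\ln K$ are necessary. Order $q\ln(d/q)/\epsilon$ can be necessary if atoms are allowed, or if the path is allowed to visit many subspaces (Theorem 5.1). Some additional condition is therefore needed for any improvement in the order of (1.2) for the lasso.

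**Relation to other work.** Since [4], the main advance has been the *a posteriori* theory, which bounds the risk through the observed number of scenarios that reproduce the decision [6, 10]. Stable compression [11] is a parallel development, and the sharpness of such certificates is studied in [3, 12]. The theory was applied to the tuning of regularization in [9]. These results do not bound the number of scenarios needed to reproduce the output of $L_1$–RCA. The algorithm stops at the *last* $r$ with a given sparsity, and removing a scenario that is inactive there may create a later such $r$. We only require that a few scenarios keep the selected subspace somewhere on the path.

Dimension-free guarantees are also available if fresh scenarios are drawn after the selection, as in [4, Proposition 4.1] and [7]. Here no scenario is held out. Finally, [14] studies the estimation error of $L_1$-penalized minimax regression in a sparse linear model. We assume no sparse model.

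**Structure of the paper.** Section 2 recalls the algorithm, and section 3 proves the main theorem. Section 4 treats the two models, and section 5 gives the lower bounds.

## 2. The $L_1$-regularized algorithm.

**2.1. The solution path.** By *the solution* of a program we mean its minimizer of least Euclidean norm. A scenario is *active* if its loss at the solution equals the value of the program. For a *radius* $r\ge0$, let $x(r)$ and $\ell(r)$ be the solution and value, when they exist, of the program over

$$\{x\in\mathcal X:\|Ax-b\|_1\le r\}.$$

We write $x_T(r)$ and $\ell_T(r)$ when only the scenarios indexed by $T\subseteq\{1,\dots,N\}$ are used.

For $x\in\mathbb R^d$, define the affine subspace

$$\mathcal Z(x)=\{z:(Az-b)_h=0\text{ for every }h\text{ such that }(Ax-b)_h=0\},$$

and call $\dim\mathcal Z(x)$ the *complexity* of $x$. The *lasso* is the case $A=I$, $b=0$, where the complexity is the number of nonzero components. As in [4], we suppose that $Ax=b$ is solvable and that $d-\operatorname{rank}A<q<d$.

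**2.2. The algorithm $L_1$–RCA.**

(a) Before sampling, fix $q$ and a set of radii $R$, either finite or equal to $[0,\infty)$.

(b) Let $\bar r$ be the largest $r\in R$ for which $x(r)$ has complexity $q$, and set $\bar{\mathcal Z}=\mathcal Z(x(\bar r))$.

(c) Return the solution $x_N^*$ and value $L_N^*$ of the program over $\bar{\mathcal Z}\cap\mathcal X$.

The algorithm is defined with $R=[0,\infty)$ in [4], and is run there with a finite $R$. We do not assume that the objects in (b) and (c) always exist. The notation $\{V>\epsilon\}$ stands for the event that the algorithm returns a solution and its risk exceeds $\epsilon$. Conditions for termination are given in [4, Theorem 3.1]. As is customary in scenario theory, measurability is taken for granted.

## 3. Theory: Counting the visited subspaces.

**Nonaccumulation.** The following is a weak form of the nondegeneracy condition used in [4, section 5].

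ASSUMPTION 2. *For every $x\in\mathcal X$ of complexity at most $q+1$ and every $c\in\mathbb R$, $\mathbb P\{L(x,\delta)=c\}=0$.*

Both numerical examples of [4] satisfy it. In the first, the residual is a nonconstant trigonometric polynomial evaluated at a uniform point. In the second, it contains independent uniform noise.

**Regularity of the path.** The next condition is used only for $R=[0,\infty)$. It is provided by Assumptions 2 and 3 of [4].

ASSUMPTION 3. *With probability 1, $x(r)$ exists and is continuous on $[0,\infty)$, and for each $r$ we have $\dim\mathcal Z(x(r'))\le\dim\mathcal Z(x(r))+1$ for all $r'>r$ close enough to $r$.*

**Generalization result.** A $q$-dimensional subspace is *visited* with the scenarios in $T$ if it equals $\mathcal Z(x)$ for some $x$ in the closure of $\{x_T(r):r\in R\}$. Put

$$\Psi(k,K)=k+\ln\frac K\beta+\sqrt{2k\ln\frac K\beta}.$$

THEOREM 3.1. *Let Assumptions 1 and 2 hold. If $R$ is finite, set $k=2q+1$. If $R=[0,\infty)$, let Assumption 3 hold as well and set $k=2q+2$. Let $m=\lfloor k/\epsilon\rfloor$, and let $K\ge1$ be an upper bound on the expected number of subspaces visited with $m$ scenarios. Then, for $N\ge m$,*

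$$\mathbb P^N\{V>\epsilon\}\le K\,\frac{\binom Nk}{\binom mk}\,(1-\epsilon)^{N-m}.\tag{3.1}$$

*In particular, $\mathbb P^N\{V>\epsilon\}\le\beta$ whenever*

$$N\ge\Psi(k,K)/\epsilon.\tag{3.2}$$

*The same holds if step (b) selects a radius of complexity $q$ by any other rule.*

We discuss the theorem before giving its proof.

REMARK 3.1 (values of $K$). *The choice $K=\binom p{d-q}$ is always admissible and recovers the order of (1.2). For finite $R$, the choice $K=|R|$ is admissible too. Since $\Psi(k,K)\le2(k+\ln(K/\beta))$, it then suffices to take*

$$N\ge\frac2\epsilon\left[\ln\frac1\beta+2q+1+\ln|R|\right].$$

*No knowledge of $\mathbb P$ beyond Assumption 2 is needed.*

For continuous $r$, the unknown $K$ can be replaced by an observable quantity: the size of the set of radii at which the path gives the selected subspace.

COROLLARY 3.2. *Let Assumptions 1 and 2 hold. Fix a probability measure $\pi$ on $R$ before sampling, and let $\theta=\pi\{r:\mathcal Z(x(r))=\bar{\mathcal Z}\}$. With confidence $1-\beta$, if a solution is returned, then*

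$$V\le\frac1N\,\Psi\big(2q+1,\ 2^jj(j+1)\big)\quad\text{for every integer }j\ge1\text{ with }\theta\ge2^{-j}.$$

The proofs rest on three lemmas. The first collects standard facts on convex programs.

LEMMA 3.3. *Let the program over a convex set $D\subseteq\mathcal X$ have solution $\hat x$ and value $\hat\ell$.*

(i) *The solution and value are unchanged if some inactive scenarios are removed.*

(ii) *There is a set $J$ of at most $\dim D+1$ indices such that every $T\supseteq J$ gives the same solution and value.*

(iii) *If $\|Ax(r)-b\|_1<r$, then $x(r)$ is the solution over $\mathcal X$.*

*Proof.* Call $z$ *better* for a set of scenarios if its maximum loss is below $\hat\ell$, or if that loss equals $\hat\ell$ and $\|z\|_2<\|\hat x\|_2$. By convexity, every point of the segment $(\hat x,z]$ is then better too. Near $\hat x$, inactive losses remain below $\hat\ell$, and a slack constraint remains slack. This proves (i) and (iii).

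For (ii), consider the convex set

$$\big(D\times(-\infty,\hat\ell)\big)\ \cup\ \big(\{z\in D:\|z\|_2<\|\hat x\|_2\}\times\{\hat\ell\}\big).$$

This set and the $N$ epigraphs of the losses over $D$ have no common point. By Helly's theorem, some subfamily of at most $\dim D+2$ of these sets has no common point. The subfamily includes the displayed set, because all epigraphs contain $(\hat x,\hat\ell)$. Let $J$ index its epigraphs. □

The second lemma turns sparsity into a bound on the number of active scenarios. It parallels the classical count of active constraints at a nondegenerate vertex of a linear program. A union over all subspaces still occurs, but it is a union of null events.

LEMMA 3.4. *Let Assumptions 1 and 2 hold, and fix $r>0$. With probability 1, if $x(r)$ exists and has complexity $j\le q+1$, then at most $j+1$ scenarios are active. At most $j$ are active if also $\|Ax(r)-b\|_1=r$.*

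*Proof.* Partition the feasible set according to the sign vector $\sigma\in\{-1,0,1\}^p$ of $Ax-b$, and according to whether $\|Ax-b\|_1=r$. This gives finitely many deterministic convex sets.

Let $D$ be one of them, with complexity $j\le q+1$. It lies in a subspace $\mathcal Z$ of dimension $j$. If the constraint is tight on $D$, the affine function $\sigma^T(Ax-b)$ equals $r$ on $D$ and vanishes at the solutions of $Ax=b$, which belong to $\mathcal Z$. In that case $\dim D\le j-1$.

For fixed $J$ and $i\notin J$, the solution and value over $D$ computed from $J$ are independent of $\delta^{(i)}$. By Assumption 2, the probability that this solution exists and the loss of $\delta^{(i)}$ at it equals this value is zero. Discard these null events for all $D,J,i$.

If $x(r)\in D$, then it is the solution over $D$. The active scenarios therefore belong to the set $J$ of Lemma 3.3(ii). □

The third lemma uses the subsampling argument of Clarkson and Shor [8]; see also [1]. With $K=1$, the expression (3.1) also arises from the certificates of [10]; see [3, equation (17)].

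LEMMA 3.5. *Let $k\ge1$ and $N\ge m=\lfloor k/\epsilon\rfloor$. Suppose that a fixed rule assigns to each list of $m$ scenarios a finite family $\mathcal F$ of subspaces, with $\mathbb E|\mathcal F|\le K$ and $K\ge1$. Write $\mathcal F_T$ for the family assigned to the scenarios in $T$. Suppose that, with probability 1, whenever the algorithm returns a solution there is a set $J$ of at most $k$ indices such that, for every $T\supseteq J$ with $|T|=m$,*

* *$\bar{\mathcal Z}\in\mathcal F_T$;*
* *the program over $\bar{\mathcal Z}\cap\mathcal X$ with the scenarios in $T$ has solution $x_N^*$ and value $L_N^*$.*

*Then (3.1) holds, and its right-hand side is at most $\beta$ under (3.2).*

*Proof.* Count the pairs $(T,\mathcal Z)$, with $|T|=m$ and $\mathcal Z\in\mathcal F_T$, that have the following two properties. The program over $\mathcal Z\cap\mathcal X$ computed from $T$ has a solution with risk greater than $\epsilon$. At this solution, none of the other $N-m$ scenarios has a loss above the value of the program.

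Conditioning on the scenarios in $T$ shows that the expected count is at most $\binom NmK(1-\epsilon)^{N-m}$. On $\{V>\epsilon\}$, the count is at least $\binom{N-k}{m-k}$. Markov's inequality gives (3.1), since $\binom Nm/\binom{N-k}{m-k}=\binom Nk/\binom mk$.

For $n>k/\epsilon$ we have $(1-\epsilon)/(1-k/n)\le1-(\epsilon-k/n)$. Hence, for $N\ge k/\epsilon$,

$$\frac{\binom Nk}{\binom mk}(1-\epsilon)^{N-m}=\prod_{n=m+1}^N\frac{1-\epsilon}{1-k/n}\le\exp\left(-\int_{k/\epsilon}^N\Big(\epsilon-\frac kv\Big)dv\right)=e^{-k(a-1-\ln a)},$$

where $a=\epsilon N/k$. Put $u=\sqrt{2\ln(K/\beta)/k}$. Condition (3.2) reads $a\ge1+u+u^2/2$. The function $a-1-\ln a$ increases for $a\ge1$, and $\ln(1+u+u^2/2)\le u$. Thus $k(a-1-\ln a)\ge ku^2/2=\ln(K/\beta)$. □

*Proof of Theorem 3.1.* We apply Lemma 3.5, with $\mathcal F_T$ the family of visited subspaces. Let $J_0$ be the set given by Lemma 3.3(ii) for step (c), so that $|J_0|\le q+1$.

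Suppose that $R$ is finite. With probability 1, Lemma 3.4 holds at all its positive radii. We have $\bar r>0$, because $q>d-\operatorname{rank}A$. Let $I$ be the active set at $\bar r$. By Lemma 3.3(i), $\bar{\mathcal Z}$ is visited with every $T\supseteq I$.

If the constraint is tight at $x(\bar r)$, then $|I|\le q$, and we take $J=I\cup J_0$. If it is slack, Lemma 3.3(iii) gives $x_N^*=x(\bar r)$. Then $I$ is also the active set in step (c), and we take $J=I$, which has at most $q+1$ elements.

Suppose next that $R=[0,\infty)$. With probability 1, Lemma 3.4 holds at all positive rational radii. By Assumption 3, there are rationals $r_n$ decreasing strictly to $\bar r$ such that $x(r_n)$ has complexity at most $q+1$.

If the constraint is tight for infinitely many $n$, at most $q+1$ scenarios are active for those $n$. Otherwise, $x(r_n)$ is eventually the solution over $\mathcal X$. By continuity it then equals $x(\bar r)$ and has complexity $q$, so again at most $q+1$ scenarios are active.

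Pass to a subsequence on which the active set is a fixed $I$ with $|I|\le q+1$. For every $T\supseteq I$,

$$x_T(r_n)=x(r_n)\longrightarrow x(\bar r).$$

Hence $\bar{\mathcal Z}$ is visited with $T$, and we take $J=I\cup J_0$. The maximality of $\bar r$ was not used. □

*Proof of Corollary 3.2.* We use an averaging argument in the manner of [2]. Let $\epsilon_j$ be the stated bound; only $\epsilon_j<1$ needs attention. Call $r$ *$j$-bad* if the algorithm with $R=\{r\}$ returns a solution with risk above $\epsilon_j$. By Theorem 3.1, each fixed $r$ is $j$-bad with probability at most $\beta/(2^jj(j+1))$.

If $V>\epsilon_j$ and $\theta\ge2^{-j}$, the $j$-bad radii have $\pi$-measure at least $2^{-j}$, since step (c) depends on the radius only through the subspace. By Fubini's theorem and Markov's inequality, this has probability at most $\beta/(j(j+1))$. Sum over $j$. □

REMARK 3.2 (comparison with [4]). *Take $\epsilon=1\%$, $\beta=10^{-10}$, $q=50$, $d=10^4$, and a grid of $1000$ radii. Under Assumption 2, formula (3.2) gives $N=20870$ for every $p$. For $p=d$, formula (1.2) asks for more than $77000$ scenarios, and (1.3) for more than $49000$. For $p=2d$, as in total variation regularization of an image, (1.3) asks for more than $1.3\cdot10^6$. When $\binom p{d-q}$ is comparable with $K$, (1.3) can be the better condition.*

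REMARK 3.3 (comparison with a posteriori certificates). *For finite $R$, the essential step is Lemma 3.4. Once it is known, the results of [3, 10, 11] and a union bound over $R$ could take the place of Lemma 3.5. Such a union bound is not available for a continuum of radii.*

## 4. Explicit bounds for a continuous radius.

In this section we consider the lasso with $R=[0,\infty)$ and the largest-radius rule in step (b). Assumptions 2 and 3 are replaced by one of the following models.

*Model 1 (strongly convex loss).* Here $\delta=(\omega,\xi)$ and $L(x,\delta)=f(x,\omega)+\xi$. The conditional density of $\xi$ given $\omega$ is at most $\varphi$. The function $f(\cdot,\omega)$ is $G$-Lipschitz and $\mu$-strongly convex on $\mathcal X$ in the Euclidean norm. Moreover, $0\in\mathcal X\subseteq\{\|x\|_1\le\rho\}$.

*Model 2 (minimax regression).* Here $\delta=(y,u)\in\mathbb R\times\mathbb R^d$, $L(x,\delta)=|y-u^Tx|$, and $\mathcal X=\mathbb R^d$. The vector $\delta$ has a density $g$ that vanishes outside $[-M,M]^{d+1}$ and satisfies $\int\|\nabla g\|_\infty\le\tau$. If $g$ is not smooth, this inequality is required of its mollifications, so jumps are allowed.

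THEOREM 4.1. *Let $k=2q+3$ and $m=\lfloor k/\epsilon\rfloor$, and put*

$$K=1+2m\varphi G\sqrt{G\rho/\mu}\quad\text{in Model 1},\qquad K=9m^5(M\tau)^2\quad\text{in Model 2}.$$

*In either model, $N\ge\Psi(k,K)/\epsilon$ implies $\mathbb P^N\{V>\epsilon\}\le\beta$.*

REMARK 4.1 (role of the dimension). *The dimension enters only through the constants of the models, and these appear under a logarithm. In Model 2 the sample size is*

$$O\left(\frac1\epsilon\Big[q+\ln\frac{M\tau}{\epsilon\beta}\Big]\right).$$

*Suppose that $y=z^Tu+e$ and that the density of $(e,u)$ has constants $M_0,\tau_0$. A change of variables gives $M\tau\le(1+\|z\|_1)(1+\|z\|_\infty)M_0\tau_0$. For the uniform distribution on $[-0.1,0.1]\times[-1,1]^d$ used in [4, section 4.2], $M_0\tau_0=d+10$. For a standard Gaussian vector conditioned on the cube with $M_0=\sqrt{2\ln(d+1)}$, we have $\tau_0\le M_0+1$. In the latter case, for bounded $\|z\|_1$, the dimension costs only $O(\ln\ln d)/\epsilon$. These are improvements in order; for small $q$, (1.3) may still give a smaller number.*

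**4.1. Reduction to crossings.** For a given sample, let $r_\infty$ be the least radius at which $\ell$ attains its minimum. Since $\ell$ is convex and nonincreasing, it decreases strictly on $[0,r_\infty]$, and $\|x(r)\|_1=r$ there. We shall verify that in both models, for each sample size, the following hold with probability 1.

(R1) $r_\infty<\infty$, the path is continuous on $[0,r_\infty]$, and the active set is constant on $[r_\infty,\infty)$.

(R2) At every radius of complexity $q$, at most $q+1$ scenarios are active.

A *crossing* of a further scenario $\delta$ with the path is a radius $r\in[0,r_\infty]$ such that $L(x(r),\delta)=\ell(r)$. Let $\chi_n$ be the expected number of crossings of an independent $\delta$ with the path of $n$ scenarios.

LEMMA 4.2. *Under (R1) and (R2), the hypotheses of Lemma 3.5 hold with $k=2q+3$ and $K=1+m\chi_{m-1}$.*

*Proof.* For $|T|=m$, call $r$ a *mark* if $r=\infty$, or if $r$ is a crossing of some $\delta^{(i)}$, $i\in T$, with the path of $T\setminus\{i\}$. For each mark $r$, take the largest $r'<r$ at which $x_T(r')$ has complexity $q$, if it exists, and put $\mathcal Z(x_T(r'))$ in $\mathcal F_T$. Then $\mathbb E|\mathcal F_T|\le1+m\chi_{m-1}$.

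Let $I$ be the active set at $\bar r$, and let $J_0$ be as in the proof of Theorem 3.1. Both have at most $q+1$ elements. Let $r_1$ be the infimum of the radii $r>\bar r$ at which an index outside $I$ is active. By Lemma 3.3(i),

$$x_T(r)=x(r)\quad\text{and}\quad\ell_T(r)=\ell(r)\qquad\text{for }\bar r\le r<r_1,\ T\supseteq I.\tag{4.1}$$

Thus $\bar{\mathcal Z}\in\mathcal F_T$ whenever $T\supseteq I$, $r_1>\bar r$, and $r_1$ is a mark of $T$. If $r_1=\infty$, take $J=I\cup J_0$.

Otherwise, (R1) gives $\bar r<r_1\le r_\infty$, and some $i\notin I$ is active at $r_1$. Take $J=I\cup\{i\}\cup J_0$, and let $T\supseteq J$. By (4.1), $\ell_{T\setminus\{i\}}$ decreases strictly on $[\bar r,r_1)$. Hence $r_1$ does not exceed the radius $r_\infty$ of $T\setminus\{i\}$. By continuity, (4.1) for this subsample extends to $r_1$. So $r_1$ is a crossing of $\delta^{(i)}$ with its path, and is a mark of $T$. □

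**4.2. Proof of Theorem 4.1 for Model 1.** Minimizers are unique, $r_\infty\le\rho$, and the path is constant after $r_\infty$. Let $F$ be the maximum of the sampled losses. For $0<r\le r_\infty$, Slater's condition gives $\lambda(r)\ge0$ such that $x(r)$ minimizes $F+\lambda(r)\|\cdot\|_1$ over $\mathcal X$. Comparison with $x=0$ gives $\lambda(r)\le G$.

For $0<r<r'\le r_\infty$, adding the strong convexity inequalities at the two minimizers yields

$$\mu\|x(r')-x(r)\|_2^2\le(\lambda(r)-\lambda(r'))(r'-r).$$

Together with $\|x(r)\|_1\le r$, this proves (R1). It also shows that $\lambda$ is nonincreasing. Summing over a partition and using the Cauchy–Schwarz inequality, we find that the path has Euclidean length at most $\sqrt{G\rho/\mu}$.

For (R2), condition on the variables $\omega^{(i)}$. Suppose that $q+2$ given losses have a common value $c$ at a point $x$ of a given $q$-dimensional coordinate subspace. Their noise vector then lies in the image of the Lipschitz map $(x,c)\mapsto(c-f(x,\omega^{(i)}))_i$. This image is a null set in $\mathbb R^{q+2}$. A finite union proves (R2).

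Finally, a crossing is a solution of $\ell(r)-f(x(r),\omega)=\xi$. The left-hand side is continuous in $r$, with total variation at most $2G\sqrt{G\rho/\mu}$. By Banach's indicatrix theorem, the integral over $\xi\in\mathbb R$ of the number of solutions equals the total variation. Hence $\chi_n\le2\varphi G\sqrt{G\rho/\mu}$, and Lemmas 4.2 and 3.5 apply. □

**4.3. Proof of Theorem 4.1 for Model 2.** We show that

$$\chi_n\le8(n+1)^4(M\tau)^2.\tag{4.2}$$

The main step bounds the expected length of the path by moving the data in directions that preserve the optimal basis. Changes of variables with this property are used in the smoothed analysis of the simplex method [13].

*Step 1: Structure of the path.* Take $n$ scenarios $(y_i,u_i)$. For a point $x$, let $S$ be its support and $\sigma$ the signs of its nonzero entries. Let $I$ index the largest absolute residuals, and let $s\in\{\pm1\}^I$ be their signs (arbitrary if the residuals vanish). Write $U=(u_{il})_{i\in I,l\in S}$.

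The data have a density, and there are finitely many choices of $(I,S,s,\sigma)$. The following general position statements therefore hold simultaneously with probability 1.

The vector $y_I$ lies in the span of $s$ and the columns of $U$, which forces $|I|\le|S|+1$. This gives (R2). If $|I|=|S|+1$, the matrix $[U\ s]$ is invertible and determines $x$, so there are finitely many such points.

For $0<r\le r_\infty$, the minimizers at radius $r$ are those of the linear program

$$\min\|x\|_1\quad\text{subject to}\quad|y_i-u_i^Tx|\le\ell(r),\quad i=1,\dots,n.\tag{4.3}$$

Take $x$ in the relative interior of their set. The optimality conditions give $U^T\lambda=\sigma$ for some $\lambda$, which forces $|I|\ge|S|$. Thus $U$ has full column rank. Every other minimizer is supported in $S$ and has the same residuals on $I$, so the minimizer is unique. Continuity on $[0,r_\infty]$ follows by compactness.

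The unconstrained minimum is attained, so $r_\infty<\infty$. If its value is zero, all scenarios are active for $r\ge r_\infty$. If it is positive, the multipliers give a linear dependence among the $u_i$, which must involve at least $d+1$ of them. Complementary slackness fixes the corresponding residuals, so the unconstrained minimizer is unique. This proves (R1).

Apart from finitely many radii in $(0,r_\infty)$, we have $|I|=|S|$. At such a radius the *basis* $B=(I,S,s,\sigma)$ is locally constant: nearby, $S$ can only grow and $I$ can only shrink, while $|I|\ge|S|$.

Now rescale by

$$t=\frac r{1+r},\qquad w=\frac{x(r)}{1+r},\qquad\eta=\frac{\ell(r)}{1+r}.$$

On a piece with basis $B$, identifying $w$ with its restriction to $S$, we have

$$Uw+\eta s=(1-t)y_I,\qquad\sigma^Tw=t.\tag{4.4}$$

The multiplier $\lambda=U^{-T}\sigma$ satisfies $s^T\lambda=\|\lambda\|_1>0$, so this system is nonsingular. Hence $(w,\eta)$ is piecewise affine in $t$. Moreover,

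$$\eta=\min_{\|z\|_1\le1}\max_i|(1-t)y_i-tu_i^Tz|,$$

so $|\eta'|\le2M$, where a prime denotes differentiation in $t$.

*Step 2: The speed of the path.* For $i\in I$, let $h^i$ be the orthogonal projection of the coordinate vector $e_i$ onto $\lambda^\perp$. For $l\in S$, let $c^l$ be the orthogonal projection of $e_l$ onto $w^\perp$. Define

$$\kappa_{il}=(c^l)^TU^{-1}h^i.$$

Set $z=w'-w/t$ and $v=Uz$. By (4.4), $\sigma^Tz=0$ and $v=-y_I-\eta's-Uw/t$. Thus $\lambda^Tv=0$ and $\|v\|_\infty\le4M$. In particular $v=\sum_iv_ih^i$, so the projection $\tilde z$ of $z$ onto $w^\perp$ has components $\tilde z_l=\sum_iv_i\kappa_{il}$.

Write $z=\tilde z+aw$. Since $\sigma^Tz=0$, we have $\|aw\|_1=|\sigma^T\tilde z|\le\|\tilde z\|_1$. Therefore

$$\|w'\|_1\le1+2\|\tilde z\|_1\le1+8M\sum_{i,l}|\kappa_{il}|.\tag{4.5}$$

*Step 3: A flow that preserves the basis.* It suffices to prove (4.2) for smooth $g$. Indeed, $\chi_n$ is the integral of a fixed nonnegative function against a product of copies of $g$. Mollification and Fatou's lemma then give the general case. Let $Q$ be the joint density of the $n$ scenarios.

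Fix $t\in(0,1)$ and $B$. On the open set of data where $U$ is invertible and $s^TU^{-T}\sigma\ne0$, define $\lambda=U^{-T}\sigma$, and define $(w,\eta)$ by (4.4). Let $C_B$ be the subset on which

$$\eta>0,\qquad\sigma_lw_l>0\ \ (l\in S),\qquad s_i\lambda_i\ge0\ \ (i\in I),$$

$$\Big|\sum_{i\in I}\lambda_iu_{il}\Big|\le1\ \ (l\notin S),\qquad|(1-t)y_i-u_i^Tw|<\eta\ \ (i\notin I).$$

These conditions say that $B$ is the optimal basis in (4.3). By uniqueness, the sets $C_B$ overlap only in null sets. The conditions depend on the block $U$ only through $\lambda,w,\eta$.

Fix $i,l$, and abbreviate $h=h^i$, $c=c^l$, $\kappa=\kappa_{il}$. Let $\Phi$ be the vector field on the data that equals $hc^T$ on the block $U$ and is zero elsewhere. We claim that

$$\operatorname{div}\Phi=2\kappa.\tag{4.6}$$

Let $\partial_{\alpha j}$ denote differentiation in $U_{\alpha j}$. Then

$$\partial_{\alpha j}\lambda=-\lambda_\alpha U^{-T}e_j,\qquad\partial_{\alpha j}w=-w_j\Gamma e_\alpha.$$

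Here $\Gamma v$ is the unique vector with $\sigma^T\Gamma v=0$ and $U\Gamma v-v\in\mathbb Rs$. Since $\lambda^Th=0$, we have $\Gamma h=U^{-1}h$.

Let $Dh$ and $Dc$ be the Jacobians of $h$ with respect to $\lambda$ and of $c$ with respect to $w$. Differentiating $\lambda^Th=0$ and $w^Tc=0$ gives $\lambda^TDh=-h^T$ and $w^TDc=-c^T$. Consequently,

$$\sum_{\alpha,j}\partial_{\alpha j}(h_\alpha c_j)=-\lambda^TDh\,U^{-T}c-w^TDc\,\Gamma h=2\kappa,$$

which is (4.6).

Replacing $U$ by $U+ahc^T$ leaves $Uw$ and $U^T\lambda$ unchanged and multiplies $\det U$ by $1+a\kappa$. As long as this factor is nonzero, $\lambda,w,\eta,h,c$ are unchanged, and $\kappa$ becomes $\kappa/(1+a\kappa)$. On $\{\kappa\ne0\}$, the forward flow of $\operatorname{sign}(\kappa)\Phi$ is therefore

$$\Theta_a:\ U\mapsto U+a\operatorname{sign}(\kappa)hc^T,\qquad a\ge0.$$

It maps $C'=C_B\cap\{\kappa\ne0\}$ injectively into itself. By (4.6) and Liouville's formula, its Jacobian determinant is $(1+a|\kappa|)^2$. Hence $\int_{C'}(1+a|\kappa|)^2\,Q\circ\Theta_a\le\int_{C'}Q$, and so

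$$2\int_{C'}|\kappa|\,Q\circ\Theta_a\le\int_{C'}\frac{Q-Q\circ\Theta_a}a.$$

Let $a\downarrow0$. Fatou's lemma applies on the left. Dominated convergence applies on the right, since $\Phi$ is bounded and $Q$ is smooth with compact support. We obtain

$$2\int_{C_B}|\kappa|\,Q\le\int_{C_B}|\Phi\cdot\nabla Q|.\tag{4.7}$$

Rows of orthogonal projection matrices have Euclidean norm at most 1. Thus $\sum_i|h^i_\alpha|\le n^{1/2}$ and $\sum_l\|c^l\|_1\le n^{3/2}$. Write $\nabla_\alpha$ for the gradient with respect to scenario $\alpha$. Summing (4.7) over $i,l,B$ gives

$$2\sum_B\int_{C_B}\sum_{i,l}|\kappa_{il}|\,Q\le n^2\sum_{\alpha=1}^n\int\|\nabla_\alpha Q\|_\infty\le n^3\tau.$$

Let $\mathcal L$ be the $L_1$-length of the curve $\hat w=(1-t,-w)\in\mathbb R^{d+1}$ for $r\in[0,r_\infty]$. Integrating (4.5) over $t$, we get

$$\mathbb E\mathcal L\le2+4n^3M\tau.\tag{4.8}$$

*Step 4: Crossings.* On a line parallel to a coordinate axis, the supremum of $g$ is at most half its total variation. The integral of this supremum over the remaining coordinates is thus at most $\tau/2$. One consequence is $M\tau\ge1$.

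We have $\|\hat w\|_1=1$, and $\hat w$ has at most $n+1$ nonzero entries. One of them has modulus at least $1/(n+1)$. Integrating along that coordinate shows that $\delta^T\hat w$, for an independent $\delta$, has density at most $(n+1)\tau/2$.

A crossing is a zero of one of the two functions $\delta^T\hat w\pm\eta$. On an affine piece of the path, each has at most one zero, with probability 1. If it has a zero, its modulus at the left endpoint is at most $M\|\Delta\hat w\|_1+|\Delta\eta|$, where $\Delta$ is the increment over the piece. This event has probability at most $(n+1)\tau(M\|\Delta\hat w\|_1+|\Delta\eta|)$. Summing over pieces and signs and using (4.8),

$$\chi_n\le2(n+1)M\tau(\mathbb E\mathcal L+2)\le8(n+1)(1+n^3)(M\tau)^2.$$

This implies (4.2). Therefore $1+m\chi_{m-1}\le9m^5(M\tau)^2$, and Lemmas 4.2 and 3.5 complete the proof. □

## 5. An assessment of tightness.

All problems in this section use the lasso and the largest-radius rule, and satisfy Assumption 1.

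THEOREM 5.1.

(i) *Let $k=2q+1$, $\epsilon<1/k$, and $N\ge k$. There are problems with $|R|=1$ that satisfy Assumption 2 and for which, as $d\to\infty$ along multiples of $q$,*

$$\liminf\mathbb P^N\{V>\epsilon\}\ge\sum_{i=0}^{2q}\binom Ni\epsilon^i(1-\epsilon)^{N-i}-k(1-1/k)^N.$$

(ii) *Let $d\ge q+2$, let $K$ be an integer with $1\le K\le\binom{d-1}q$, and let $\epsilon<\alpha<1$. There is a problem with strictly convex losses that satisfies Assumptions 2 and 3, whose path visits at most $K$ subspaces and ends with complexity $d$, such that*

$$\mathbb P^N\{V>\epsilon\}\ge1-\big(1-(1-\alpha)^N\big)^K$$

*both for $R=[0,\infty)$ and for $R=\{1,\dots,K\}$.*

(iii) *Let $\epsilon\le1/4$. If Assumption 2 is dropped, there is a problem with $|R|=1$ for which $\mathbb P^N\{V>\epsilon\}\ge1/2$ whenever $1\le N\le q\ln(d/q)/(4\epsilon)$.*

REMARK 5.1 (optimality). *Let $\beta\le1/4$. For $N=\lfloor2q/\epsilon\rfloor$ and $\epsilon\to0$, the bound in (i) tends to the probability that a Poisson variable of mean $2q$ is at most $2q$, which is at least $1/2$. Letting $\alpha\downarrow\epsilon$ in (ii) shows that $K(1-\epsilon)^N\le2\beta$ is necessary. Hence any sufficient sample size that depends only on $q,K,\epsilon,\beta$ is at least*

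$$\frac{1-o(1)}\epsilon\max\Big\{2q,\ \ln\frac K{2\beta}\Big\}\qquad(\epsilon\to0).$$

*For small $\epsilon$, (3.2) is thus optimal up to a constant factor, and neither of its leading coefficients can be lowered. Taking $K=\binom{d-1}q$ shows that the order of (1.2) for the lasso cannot be improved under the assumptions of [4] alone.*

*Proof of Theorem 5.1.* (i) Let $d=qn$, with nonnegative variables $x_{c,j}$ for $c=1,\dots,q$ and $j=0,\dots,n-1$. Put $X_c=\sum_jx_{c,j}$. Let $\delta=(c,t)$ be uniform on $\{1,\dots,k\}\times[0,1]$, and call $c$ its class. Take $R=\{2q\}$ and

$$L(x,\delta)=-t+\begin{cases}-\sum_{j\le nt}(1+j/n)\,x_{c,j},&c\le q,\\[2pt] X_{c-q}/2-25,&q<c\le2q,\\[2pt] -5-(X_1+\dots+X_q)/(2q),&c=k.\end{cases}$$

Assumption 2 holds because of the term $-t$. All classes occur in the sample except with probability at most $k(1-1/k)^N$; suppose that they do. In class $c$, the largest loss comes from the smallest sampled $t$, denoted by $t_c$. Put $j_c=\lfloor nt_c\rfloor$.

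At radius $2q$, first use only the classes $c\le q$. The value lies in $[-5,-2]$: one may give mass 2 to every block, and some block must have mass at most 2. Hence every block has positive mass, and this mass is at most 5. All the mass of block $c$ is on $x_{c,j_c}$, since otherwise some of it could be freed to lower all $q$ losses. At this point the losses of the other classes are at most $-6$. The algorithm therefore selects the $q$ coordinates $x_{c,j_c}$.

In step (c), first use only the classes $c>q$. Their maximum loss is uniquely minimized where the $q+1$ class maxima are equal. There $X_c\in[18,22]$, and the value lies in $[-16,-15]$. The sampled losses of the classes $c\le q$ are at most $-18$, so this point is $x_N^*$.

A new scenario exceeds $L_N^*$ if $c>q$ and $t<t_c$. It also does so if $c\le q$ and $t<j_c/n$, since its loss is then $-t$. Thus

$$V\ge\sum_{c=1}^kt_c/k-1/n.$$

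Set $t_c=1$ for an empty class. For $a_c\in[0,1/k)$, the probability that $t_c/k>a_c$ for all $c$ is $(1-\sum_ca_c)^N$. This is also the joint survival function of the first $k$ spacings of $N$ uniform points. Therefore, for $a<1/k$,

$$\mathbb P^N\Big\{\sum_ct_c/k>a\Big\}=\sum_{i=0}^{k-1}\binom Nia^i(1-a)^{N-i}.$$

Take $a=\epsilon+1/n$ and let $n\to\infty$.

(ii) Choose distinct $q$-subsets $S_1,\dots,S_K$ of $\{1,\dots,d-1\}$. Put $\rho=K+d$, write $|x|=\sum_jx_j$, and let $\mathcal X=\{x\ge0:|x|\le\rho\}$. Choose a smooth curve $\gamma:[0,\rho]\to\mathcal X$ with $|\gamma(r)|=r$, whose support gains at most one index at a time and behaves as follows.

* On $[0,1]$ it grows to $S_1$, and at each $h\in\{1,\dots,K\}$ it equals $S_h$.
* Between $h$ and $h+1\le K$ it grows to $S_h\cup S_{h+1}$ and then shrinks. After $K$ it grows to $\{1,\dots,d\}$, with $d$ added last.
* It has more than $q$ elements for all $r>1$ outside $\{1,\dots,K\}$, and it is constant on each interval $[h-\frac14,h)$ and $(h,h+\frac14]$.
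* For $r\ge K+1$, all components of $\gamma(r)$ equal $r/d$.

Such a curve is obtained by normalizing smooth nonnegative functions with the prescribed positivity sets.

Let $\delta=(\zeta_1,\dots,\zeta_K,\xi)$ have independent entries, with $\zeta_h$ Bernoulli of parameter $\alpha$ and $\xi$ uniform on $[0,1/8]$. Take a smooth $\psi:\mathbb R\to[0,1/2]$ with compact support in $(-\frac14,\frac14)$ and $\psi(0)=1/2$. Define

$$\gamma_\delta(r)=\gamma(r)+\sum_h\zeta_h\psi(r-h)\,(re_d-\gamma(r)),$$

$$L(x,\delta)=\xi+C(|x|-\rho-1)^2+\|x-\gamma_\delta(|x|)\|_2^2+\sum_h\zeta_h\Big(\sum_{j\in S_h}x_j-\rho+1\Big)_+.$$

In a direction $v$ with $\sum_jv_j=a$, the second derivative of the two squared terms is

$$2\big(C-(x-\gamma_\delta)^T\gamma_\delta''\big)a^2+2\|v-a\gamma_\delta'\|_2^2.$$

There are finitely many curves $\gamma_\delta$. For large $C$, all losses are therefore strictly convex and strictly decreasing in every coordinate on $\mathcal X$. Assumption 2 holds because of $\xi$.

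For $r\le\rho$ we have $|x(r)|=r$. Ignore the last term of $L$ for a moment. Then the minimizer lies in the convex hull of the points $\gamma_{\delta^{(i)}}(r)$, because projection onto this hull reduces all the distances. The last term is nonnegative and vanishes on this hull. Hence

$$x(r)=(1-\nu)\gamma(r)+\nu re_d\qquad\text{for some }\nu=\nu(r)\in[0,1/2].$$

Call $h$ *missed* if $\zeta_h=0$ in all scenarios. If $h$ is missed, then $\nu=0$ near $h$. If it is not, then at $\gamma(h)$ the scenarios with $\zeta_h=1$ have losses at least $\frac14-\frac18$ above the others, and it follows that $\nu(h)>0$. Outside the supports of the functions $\psi(\cdot-h)$, we have $\nu=0$.

The path is continuous by uniqueness, and its support never gains two indices at once. So Assumption 3 holds. Its only supports of size $q$ are among the $S_h$. If some index is missed, the algorithm selects $S_h$ for the largest missed $h$.

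The solution in step (c) then has $|x|=\rho$. On this slice, all the distance terms are minimized by putting $\rho/q$ on each coordinate of $S_h$. At that point the last term of $L$ equals $\zeta_h$, which is zero in the sample. This point is therefore $x_N^*$, and every new scenario with $\zeta_h=1$ exceeds $L_N^*$. Thus $V\ge\alpha$ whenever some index is missed, an event with the stated probability.

(iii) Let $\mathcal X=[0,1]^d$ and $R=\{q\}$. Let $\delta$ have $d$ independent Bernoulli entries of parameter $\alpha=2\epsilon/q$. Choose distinct $c_j\in(1,2)$ and set

$$L(x,\delta)=\sum_j(3d\,\delta_j-c_j)x_j.$$

Let $H$ be the set of coordinates that equal 1 in some scenario. We have $\max_i3d\sum_j\delta_j^{(i)}x_j\ge3\sum_{j\in H}x_j$, so every minimizer vanishes on $H$. If at least $q$ coordinates lie outside $H$, steps (b) and (c) both put the value 1 on the $q$ of them with largest $c_j$. Then

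$$V=1-(1-\alpha)^q\ge1-e^{-2\epsilon}>\epsilon.$$

The number of coordinates outside $H$ is binomial, with mean $d(1-\alpha)^N\ge de^{-4\epsilon N/q}\ge q$. A binomial variable with mean at least the integer $q$ is at least $q$ with probability at least $1/2$. □

## 6. Concluding remarks.

When the loss has no atoms, a sparse point of the $L_1$-path is determined by few scenarios. The cost of selecting a subspace is then governed by the subspaces that the path visits, and on a grid of fixed size it does not depend on the dimension.

For a continuous radius, Theorem 5.1 rules out a dimension-free sample size in general. Corollary 3.2 gives a computable certificate in that case, and Theorem 4.1 gives explicit sample sizes for the lasso in two models. We have not optimized the constants in Theorem 4.1, and its extension to general matrices $A$ remains open.
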